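# On nonconvex robust regression with high-dimensional Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression estimates that globally minimize a nonconvex objective when the number of predictors $p$ and the sample size $n$ grow with $p/n\to\kappa\in(0,1)$. The predictors are Gaussian up to independent scalar factors, and the errors are i.i.d. with an arbitrary law. For every bounded continuous redescending loss, and for least trimmed squares with coverage above $\kappa$, we give an exact variational formula for the limiting minimum. The norm of the estimation error approaches the set of minimizers of a deterministic function of one variable. No stability condition is imposed. These results follow from a theorem on Gaussian point clouds: for each fixed $m$, the set of empirical distributions of their $m$-dimensional projections converges to a compact convex set, whose support function we determine. We also give a necessary and sufficient condition for the joint law of errors and residuals predicted by the convex theory to be attainable. For the truncated square loss, with Gaussian predictors and continuous errors, the condition fails at every $\kappa$. There are then two asymptotically optimal fits whose distance has the same order as the estimation error.

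redescending M-estimates | least trimmed squares | projection pursuit | Parisi formula

The theory of robust regression began with convex objective functions (1). A convex loss can limit the influence of a gross outlier but cannot remove it. Practice therefore moved on to bounded losses, such as Tukey's biweight, and to criteria such as least trimmed squares (2).

El Karoui, Bean, Bickel, Lim and Yu (3) found what happens to a convex loss $\rho$ when $p/n\to\kappa\in(0,1)$. For Gaussian predictors multiplied by scalars $\lambda_i$, the norm of the estimation error tends to a number $r$. It is determined, together with a constant $c$, by

$$\mathbf E\,\mathrm{prox}'_{c\lambda^2}(\hat z)=1-\kappa,\qquad \mathbf E\big[\lambda^{-2}(\hat z-\mathrm{prox}_{c\lambda^2}(\hat z))^2\big]=\kappa r^2. \tag{1}$$

Here $\hat z=\epsilon+\lambda rZ$, $Z$ is an independent standard normal variable, and $\mathrm{prox}_t(z)$ minimizes $\rho(y)+(y-z)^2/(2t)$. The residuals behave like $\mathrm{prox}_{c\lambda^2}(\hat z)$. Their derivation leaves out one observation and then one predictor. Proofs followed in refs. 4–6.

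Much less is known without convexity. Vilucchio et al. (7) justify equations of this type under a stability condition and a Lipschitz condition on the prox. Montanari and Saeed (8) treat smooth losses when $n/p$ is large enough to make the landscape trivial. Liu, Adhikari and Pandit (9) allow a discontinuous prox, but describe the iterates of an algorithm rather than the global minimum.

Behind the nonconvex problem lies a question of Bickel, Kur and Nadler (10): which distributions can appear as projections of $n$ Gaussian points in $\mathbb R^p$? Montanari and Zhou (11) used the replica method to conjecture a formula for the optimal value of linear criteria over projections. Related formulas for the spherical perceptron appear in refs. 12–14, and the convex case of that model is proved in ref. 15.

In this paper we (*i*) determine the limiting set of projections and show that it is convex; (*ii*) deduce the asymptotics of redescending M-estimates and least trimmed squares; and (*iii*) decide when the residuals predicted by Eq. 1 are attainable.

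The proof keeps the two steps of ref. 3 but applies them to a Gibbs measure. The step for an observation uses Mourrat's maximum principle argument (16) and Panchenko's structure theory (17, 18). The step for a predictor treats its removal as the addition of a very precise observation, within the scheme of Aizenman, Sims and Starr (19). Chen, Issa and Mourrat (20) have matched upper and lower bounds for other nonconvex spin glasses.

*Main Results* states the theorems, *Examples* applies them, and *Derivation* proves them.

## Main Results

The regression model is

$$Y_i=X_i'\beta_0+\epsilon_i,\qquad X_i=\lambda_i\Sigma^{1/2}g_i .$$

The $g_i$ are i.i.d. $\mathcal N(0,I_p)$ and $\Sigma\succ0$. The *marks* $w_i=(\epsilon_i,\lambda_i)$ are i.i.d. with a fixed law, are independent of the $g_i$, and satisfy $\lambda_i\ne0$. Put $\|v\|_\Sigma^2=v'\Sigma v$. Any $\beta$ with $\|\beta-\beta_0\|_\Sigma=r$ equals $\beta_0-r\Sigma^{-1/2}W$ for a unit vector $W$, and its residuals are

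$$\epsilon_i+\lambda_i r\,W'g_i. \tag{2}$$

We therefore begin with projections. Fix $m\ge1$ and allow marks in any fixed $\mathbb R^d$. Let $\mathcal V_p$ be the set of $p\times m$ matrices with $W'W=I$. Let $\mu_W$ be the empirical law of the pairs $(w_i,W'g_i)$, and set $\mathcal A_n=\{\mu_W:W\in\mathcal V_p\}$.

A *scheme* $\sigma$ consists of an integer $k\ge0$, numbers $0<\gamma_1<\dots<\gamma_k$, and symmetric $m\times m$ matrices $C\succ0$ and $0\preceq Q_0\preceq\dots\preceq Q_k=I$. For bounded continuous $\ell(w,x)$ and $Z\sim\mathcal N(0,I_m)$, define

$$\Psi_k(w,x)=\min_v\{\ell(w,x+v)+\tfrac12v'C^{-1}v\},$$

$$\Psi_{l-1}(w,x)=-\gamma_l^{-1}\log\mathbf E_Z\exp\{-\gamma_l\Psi_l(w,x+(Q_l-Q_{l-1})^{1/2}Z)\}.$$

With $C_k=C$ and $C_{l-1}=C_l+\gamma_l(Q_l-Q_{l-1})$, put

$$\mathcal L(\ell;\sigma)=\mathbf E\Psi_0(w,Q_0^{1/2}Z)-\frac\kappa2\Big[\mathrm{tr}(C_0^{-1}Q_0)+\sum_{l=1}^k\frac1{\gamma_l}\log\frac{\det C_{l-1}}{\det C_l}\Big], \tag{3}$$

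and $\mathcal L(\ell)=\sup_\sigma\mathcal L(\ell;\sigma)$. Limits of random quantities are in probability unless stated otherwise.

**Theorem 1.** *Let $p/n\to\kappa\in(0,\infty)$.*

(*i*) *For every bounded continuous $\ell$,*

$$\min_{W\in\mathcal V_p}\frac1n\sum_{i=1}^n\ell(w_i,W'g_i)\to\mathcal L(\ell).$$

(*ii*) *In Hausdorff distance, for any metric of weak convergence, $\mathcal A_n$ converges to the compact convex set of probability laws*

$$\mathcal A=\Big\{\mu:\int\ell\,d\mu\ge\mathcal L(\ell)\text{ for all bounded continuous }\ell\Big\}.$$

Now take $m=1$, and let $\nu_\beta$ be the empirical law of the residuals at $\beta$. For a weakly continuous real functional $T$ of laws on $\mathbb R$, define

$$L(r)=\min_{\mu\in\mathcal A}T(\text{law of }\epsilon+\lambda rx\text{ under }\mu).$$

For an M-estimate, $T(\nu)=\int\rho\,d\nu$ with $\rho$ bounded and continuous. Theorem 1 then gives

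$$L(r)=\mathcal L(\ell_r),\qquad \ell_r(w,x)=\rho(\epsilon+\lambda rx).$$

We call a continuous $\rho$ *redescending* if, after scaling, $0=\rho(0)\le\rho\le1$ and $\rho(x)\to1$ as $|x|\to\infty$. *Least trimmed squares* with coverage $h<1$ takes $T(\nu)$ to be the integral over $(0,h)$ of the quantile function of $x^2$ under $\nu$. This functional is weakly continuous.

**Theorem 2.** *Consider the regression model with $p/n\to\kappa\in(0,1)$.*

(*i*) *For every weakly continuous $T$, the function $L$ is continuous, and $\min_{\|\beta-\beta_0\|_\Sigma=r}T(\nu_\beta)\to L(r)$ uniformly for bounded $r$.*

(*ii*) *Suppose $T$ comes from a redescending $\rho$, or is least trimmed squares with $\kappa<h<1$. Then $\operatorname{argmin}L$ is nonempty and compact. Every $\hat\beta$ that minimizes $T(\nu_\beta)$ over $\mathbb R^p$ to within $o_P(1)$ satisfies*

$$T(\nu_{\hat\beta})\to\min L,\qquad \operatorname{dist}\big(\|\hat\beta-\beta_0\|_\Sigma,\operatorname{argmin}L\big)\to0 .$$

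When the minimizer of $L$ is unique, it takes the place of the solution $r$ of Eq. 1. The convex theory corresponds to schemes with $k=0$, and the next result says when these suffice.

**Theorem 3.** *Let $\rho$ be bounded and continuous, and let $r,c>0$ satisfy the second equation in Eq. 1. Put $D(w,Z)=(\mathrm{prox}_{c\lambda^2}(\hat z)-\hat z)/(\lambda r)$. The following are equivalent.*

(*a*) $L(r)=\mathbf E\rho(\mathrm{prox}_{c\lambda^2}(\hat z))$.

(*b*) *The law of $(w,Z+D)$, whose residual is $\mathrm{prox}_{c\lambda^2}(\hat z)$, belongs to $\mathcal A$.*

(*c*) *For almost every $\lambda$ the prox is locally absolutely continuous, and $\mathbf E(1-\mathrm{prox}'_{c\lambda^2}(\hat z))^2\le\kappa$.*

Condition (*c*) is the replicon condition of statistical physics. Versions of its sufficiency are proved by message passing in refs. 7 and 11.

Let $L_0(r)$ be the supremum of $\mathcal L(\ell_r;\sigma)$ over schemes with $k=0$.

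**Theorem 4.** *Let $\rho$ be bounded and Lipschitz, let $\lambda$ be bounded, and let $r>0$. If $L(r)>L_0(r)$, there are a constant $a>0$ and random vectors $\beta_1,\beta_2$ such that*

$$\|\beta_j-\beta_0\|_\Sigma=r,\qquad \int\rho\,d\nu_{\beta_j}\to L(r)\quad(j=1,2),\qquad \|\beta_1-\beta_2\|_\Sigma=a .$$

## Examples

**Least Trimmed Squares.** This criterion is not linear in the residual law, but

$$T(\nu)=\max_{a\ge0}\Big\{\int\min(x^2,a)\,d\nu-(1-h)a\Big\}.$$

The expression in braces is concave in $a$ and linear in $\nu$. Since $\mathcal A$ is compact and convex, the minimax theorem gives

$$L(r)=\sup_{a\ge0}\big\{\mathcal L\big(\min\{(\epsilon+\lambda rx)^2,a\}\big)-(1-h)a\big\}.$$

**Truncated Squares.** Take $\rho(x)=\min(x^2,1)$, $\lambda=1$, continuously distributed errors, and any $\kappa\in(0,1)$. Fix $r>0$. For $k=0$, Eq. 3 is $\mathbf E\Psi_0-\kappa/(2C)$. It tends to $-\infty$ as $C\to0$ and to $0$ as $C\to\infty$. It is positive for large $C$, because

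$$C\,\mathbf E\Psi_0\uparrow\tfrac12\mathbf E(Z+\epsilon/r)^2>\kappa/2 .$$

It therefore has a maximizer. Differentiating there gives the second equation in Eq. 1, with $c=Cr^2$. The prox equals $z/(1+2c)$ for $z^2<1+2c$ and $z$ for $z^2>1+2c$, so it jumps. Theorem 3 gives $L(r)>L_0(r)$ for every $r>0$.

Moreover, $r=0$ does not minimize $L$. If $P(|\epsilon|<1)=0$, then $L(0)=1>\min L$. Otherwise, Lemma 5 below allows $x=Z-a\rho'(\epsilon)$ for small $a>0$, and $\mathbf E\rho(\epsilon+rx)$ has negative derivative at $r=0$.

Theorem 4 thus applies at a minimizer of $L$. However small $\kappa$ is, two fits attain the global minimum up to $o_P(1)$ while staying a fixed distance apart.

**Further Remarks.** Theorem 1 also covers index models. Suppose $Y_i$ depends on $g_i$ only through $B_0'g_i$, where $B_0$ has a fixed number of orthonormal columns. Write a $p\times m$ parameter as $B=B_0A+WQ^{1/2}$ with $B_0'W=0$, and use $(Y_i,B_0'g_i)$ as marks, assuming their law is fixed. For each $(A,Q)$, Theorem 1 gives the limiting minimum of any bounded continuous loss of $(Y_i,B'g_i)$.

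We do not prove that $L$ has a unique minimizer, and we make no claim that the estimates can be computed efficiently. The proof uses the Gaussian law of the $g_i$.

## Derivation

Let $\mathcal U$ be the space of bounded continuous functions $u(w,x)$ with bounded continuous first and second derivatives in $x$. Write $\|\nabla u\|=\sup|\nabla_xu|$ and let $dW$ be the uniform law on $\mathcal V_p$. Matrix norms are operator norms, and $K$ denotes constants independent of $p$.

A *path* is a nondecreasing map $q$ from $[0,1)$ to symmetric matrices between $0$ and $I$. A *step path* equals $q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Put $q_{-1}=0$, $q_{k+1}=I$ and $\Delta_l=q_l-q_{l-1}$. Starting from $\Phi_{k+1}=u(w,\cdot)$, define

$$\Phi_{l-1}(x)=\zeta_l^{-1}\log\mathbf E_Z\,e^{\zeta_l\Phi_l(x+\Delta_l^{1/2}Z)},\qquad P_u(q)=\mathbf E\Phi_0(q_0^{1/2}Z). \tag{4}$$

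Put $D_k=I-q_k$ and $D_{l-1}=D_l+\zeta_l\Delta_l$. When $q_k\prec I$, define the Crisanti–Sommers entropy (see ref. 21) by

$$2S(q)=\mathrm{tr}(D_0^{-1}q_0)+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det D_{l-1}}{\det D_l}+\log\det D_k .$$

**Proposition 1.** *For $u\in\mathcal U$,*

$$\frac1n\log\int\exp\Big\{\sum_{i=1}^nu(w_i,W'g_i)\Big\}dW\to F(u):=\inf_q\{P_u(q)+\kappa S(q)\},$$

*where $q$ runs over step paths with $q_k\prec I$.*

For $m=1$ and constant marks, this is the replica formula for the spherical perceptron. We prove the proposition first and then pass to minima.

**Two Results from Spin Glass Theory.** The first concerns Ruelle probability cascades (ref. 17, section 2.3 and theorem 4.4). For $\alpha\in\mathbb N^k$, let $\alpha|l$ be its prefix of length $l$. Let $\alpha\wedge\alpha'$ be the length of the longest common prefix.

*Fact 1.* Given $0<\zeta_1<\dots<\zeta_k<1$, there are random probability weights $v_\alpha$ with the following properties. Attach i.i.d. variables $z$ to the prefixes, independently of the weights. Let $X_\alpha=X(z_{\alpha|1},\dots,z_{\alpha|k})$, with $\mathbf Ee^X<\infty$.

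- The mean of $\log\sum v_\alpha e^{X_\alpha}$ is obtained from $X$ by applying $\zeta_l^{-1}\log\mathbf E_{z_l}\exp(\zeta_l\,\cdot)$ for $l=k,\dots,1$.
- Its variance is bounded by a constant depending only on $\zeta$.
- Two draws from the weights proportional to $v_\alpha e^{X_\alpha}$ satisfy $\alpha^1\wedge\alpha^2\ge l$ with averaged probability $1-\zeta_l$.

The variance bound follows from the invariance behind the other two statements. Multiplying the unnormalized weights by $e^{X_\alpha}$ gives a relabeled constant multiple of a copy of them, and their total mass is a positive stable variable.

The second result is Panchenko's synchronization theorem (18), combined with ultrametricity and approximation by cascades (ref. 17, theorems 2.13, 2.14 and 2.17). Let $\xi_1,\xi_2,\dots$ list the finite products of the functions $R\mapsto e'R^{\circ a}e$, where $e\in\mathbb Q^m$, $a\in\mathbb N$, and the power is entrywise. Scale each to be bounded by 1 and 1-Lipschitz on $\|R\|\le1$. Each $\xi_j(W'\tilde W)$ is a covariance function.

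*Fact 2.* Let $\langle\cdot\rangle$ average over independent draws $W^1,W^2,\dots$ from a random law on $\mathcal V_p$, and put $R_{ii'}=(W^i)'W^{i'}$. Suppose that for all $j$, all $N\ge2$ and all continuous functions $f$ of $(R_{ii'})_{i,i'\le N}$,

$$N\,\mathbf E\langle f\xi_j(R_{1,N+1})\rangle-\mathbf E\langle f\rangle\mathbf E\langle\xi_j(R_{12})\rangle-\sum_{i=2}^N\mathbf E\langle f\xi_j(R_{1i})\rangle\to0. \tag{5}$$

Then, along a subsequence, $R_{12}$ converges in law to $\pi(U)$, where $\pi$ is a path and $U$ is uniform on $[0,1)$. The whole off-diagonal array also converges in law. Its limit is the limit of the cascade arrays $(q^{(j)}_{\alpha^i\wedge\alpha^{i'}})$, for step paths $q^{(j)}\to\pi$ in $L^1$ with values in the range of $\pi$.

**Comparison of Paths.** The functional $P_u$ decreases as the path increases, in the following sense.

**Lemma 1.** *For step paths, $|P_u(q)-P_u(\tilde q)|\le\frac12\|\nabla u\|^2\int\|q-\tilde q\|$, so $P_u$ extends to all paths. If $q$ is a step path and a path $\pi$ satisfies $\int_{\zeta_l}^1(\pi-q)\succeq0$ for $0\le l\le k$, then $P_u(\pi)\le P_u(q)$.*

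*Proof.* Interpolate linearly between two step paths on a common partition. Consider the Gaussian chain $x_l$ with increment covariances $\Delta_l$. Reweight step $l\ge1$ by $\exp\zeta_l(\Phi_l(x_l)-\Phi_{l-1}(x_{l-1}))$, and write $\tilde{\mathbf E}$ for the resulting expectation.

Differentiating Eq. 4 in $x$ shows that $\nabla\Phi_l(x_l)$ is a martingale. Hence $\Gamma_l=\tilde{\mathbf E}[\nabla\Phi_l(\nabla\Phi_l)']$ is positive semidefinite, nondecreasing in $l$, and of trace at most $\|\nabla u\|^2$. A second differentiation shows that $A_l=\tilde{\mathbf E}\nabla^2\Phi_l+\zeta_l\Gamma_l$ satisfies $A_{l+1}-A_l=(\zeta_{l+1}-\zeta_l)\Gamma_l$. By the heat equation, the derivative along the interpolation is

$$\dot P_u=\tfrac12\sum_{l=0}^{k+1}\mathrm{tr}(\dot\Delta_lA_l)=-\tfrac12\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\,\mathrm{tr}(\dot q_l\Gamma_l).$$

This proves the first claim. Summation by parts gives $\dot P_u\le0$ if every $\int_{\zeta_l}^1\dot q$ is positive semidefinite.

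For $M\succeq0$, the function $s\mapsto\int_s^1\mathrm{tr}\,M(\pi-q)$ is concave on each step of $q$ and nonnegative at the endpoints. It is therefore nonnegative everywhere. Apply the preceding inequality to the averages of $\pi$ over finer and finer partitions containing the $\zeta_l$. ∎

**A Perturbed Model.** Let $N_t$ be Poisson with mean $t$. Let $h_j$ be independent centered Gaussian fields with covariances $\xi_j$. Attach independent standard Gaussian $p\times m$ matrices $G_{\alpha|l}$ to all prefixes, including the empty one. For matrices $y_0,\dots,y_k\succeq0$, for $\theta\in[0,2]^{\mathbb N}$, and with $s_p=p^{3/8}$, put

$$H(W,\alpha)=\sum_{i\le N_t}u(w_i,W'g_i)+\sqrt p\sum_{l=0}^k\mathrm{tr}(W'G_{\alpha|l}\,y_l^{1/2})+s_p\sum_j2^{-j}\theta_jh_j(W).$$

Define

$$\varphi_p(t,y,\theta)=\mathbf E\log\sum_\alpha v_\alpha\int e^{H}dW,\qquad \Pi_p(\theta)=8s_p^2\sum_j4^{-j}(\theta_j-1)^2 ,$$

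and let $\langle\cdot\rangle$ be the corresponding Gibbs average.

For $t=O(p)$ and bounded $y$, the logarithm has variance $O(p)$. Indeed, Fact 1 bounds its variance given the observations, the $h_j$ and the root matrix. The Poisson and Gaussian Poincaré inequalities bound the variance of the conditional mean.

Changing $\theta$ alters $\varphi_p$ and $\Pi_p$ by $O(s_p^2)=o(p)$. Replacing $N_{p/\kappa}$ by $n$ also costs $o(p)$. So Proposition 1 follows once we show that $(\kappa/p)\varphi_p(p/\kappa,0,0)\to F(u)$.

**Lemma 2.** *Suppose $t=O(p)$, $y$ is bounded, and $\theta$ maximizes $\varphi_p(t,y,\cdot)-\Pi_p$ to within $O(\sqrt p)$. Then Eq. 5 holds.*

*Proof.* Gaussian integration by parts gives $|\partial_{\theta_j}\varphi_p|\le4^{1-j}s_p^2$. Comparison with $\theta_j=1$ then shows $|\theta_j-1|\le\frac12+o(1)$.

Put $\iota=p^{-1/8}$ and $V=s_p2^{-j}h_j-\partial_j\Pi_p(\theta)$. Comparing with $\theta_j\pm\iota$ gives $\mathbf E\log\langle e^{\pm\iota V}\rangle\le K\sqrt p$, because $s_p^2\iota^2=\sqrt p$. Up to a constant, each of these logarithms is a difference of two log partition functions. Its positive part therefore has mean $O(\sqrt p)$. By Jensen's inequality,

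$$\iota\,\mathbf E\langle|V|\rangle\le\mathbf E\log\langle e^{\iota V}+e^{-\iota V}\rangle=O(\sqrt p).$$

It follows that $\mathbf E\langle fh_j(W^1)\rangle-\mathbf E\langle f\rangle\mathbf E\langle h_j\rangle=O(p^{1/4})=o(s_p)$. Integration by parts identifies this difference as $-s_p2^{-j}\theta_j$ times the left side of Eq. 5. ∎

We record what this gives for fresh observations. For $0<\eta\le1$ let $\chi_\eta(x)=\eta^{-m/2}e^{-|x|^2/(2\eta)}$. Gaussian integration in Eq. 4 gives $P_{\log\chi_\eta}(q)=-S_\eta(q)$, where $S_\eta$ is $S$ with every $D_l$ replaced by $D_l+\eta I$. Equivalently,

$$S_\eta(q)=S\big(q/(1+\eta)\big)+\tfrac m2\log(1+\eta). \tag{6}$$

Along the subsequence in Fact 2, for $J$ fresh observations and a fresh $g$,

$$\mathbf E\log\Big\langle e^{\sum_{i\le J}u(w_i,W'g_i)}\Big\rangle\to JP_u(\pi),\qquad \mathbf E\log\langle\chi_\eta(W'g)\rangle\to-\lim_jS_\eta(q^{(j)}). \tag{7}$$

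To see this, note that each Gibbs average is bounded. Its moments are expectations of continuous functions of finitely many $R_{ii'}$, with $R_{ii}=I$. It therefore has the same limit law as its cascade analogue, whose expected logarithm is given by Fact 1 and Eq. 4. The recursion is additive over independent observations. Finally, the logarithms are bounded in $L^2$ by Jensen's inequality.

**Adding One Observation.** We prove the upper bound in Proposition 1. Fix a step path $q$ with $q_k\prec I$, and use the cascade with its $\zeta_l$. Put

$$\Lambda_q(y)=\tfrac12\sum_{l=0}^k\mathrm{tr}\Big[y_l\Big(I-\int_{\zeta_l}^1q\Big)\Big],\qquad |y|=\sum_l\mathrm{tr}\,y_l .$$

**Lemma 3.** *For large $p$ and all $y$, $\ \varphi_p(0,y,0)/p\le S(q)+\Lambda_q(y)+Kp^{-1/2}(1+|y|)$.*

*Proof.* For a $p\times m$ matrix $M$, let $f(A)=\int e^{\sqrt p\,\mathrm{tr}(M'WA)}dW$. This function is convex, and $f(OA)=f(A)$ for orthogonal $O$. Every contraction is an average of orthogonal matrices, so $f(A^{1/2})\ge f(I)$ whenever $A\succeq I$.

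Write a standard Gaussian $p\times m$ matrix as $G=\sqrt p\,WA^{1/2}$, with $W$ uniform and independent of $A$. By the central limit theorem, the event $I\preceq A\preceq(1+p^{-1/2})I$ has probability bounded away from zero. For $B\succ0$, restrict the Gaussian integral $\mathbf E\exp\{\mathrm{tr}(M'G)-\frac12\mathrm{tr}((B-I)G'G)\}$ to this event. This gives

$$\log f(I)\le\tfrac p2(\mathrm{tr}B-m-\log\det B)+\tfrac12\mathrm{tr}(MB^{-1}M')+K+\tfrac{\sqrt p}2\mathrm{tr}B .$$

Set $B_0=D_0^{-1}$ and $B_l=B_{l-1}+\zeta_ly_l$, and take $B=B_k$. Apply the recursion of Fact 1 to the quadratic bound. Up to the stated error, $2\varphi_p(0,y,0)/p$ is at most

$$\mathrm{tr}B_k-m-\log\det B_k+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det B_l}{\det B_{l-1}}+\mathrm{tr}(D_0y_0). \tag{8}$$

Induction gives $I-\int_{\zeta_l}^1q=D_l+\zeta_lq_l$. For $l\ge1$ this also equals $D_{l-1}+\zeta_lq_{l-1}$. Hence

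$$2\Lambda_q(y)=\mathrm{tr}(D_0y_0)+\mathrm{tr}(B_kq_k-B_0q_0)+\sum_{l=1}^k\zeta_l^{-1}\mathrm{tr}(B_lD_l-B_{l-1}D_{l-1}).$$

Let $e_l=\mathrm{tr}(B_lD_l)-m-\log\det(B_lD_l)$. Then $e_l\ge0$ and $e_0=0$. Subtracting $2S(q)+2\Lambda_q(y)$ from Eq. 8 leaves

$$e_k-\sum_{l=1}^k\frac{e_l-e_{l-1}}{\zeta_l}=-\sum_{l=1}^ke_l\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\le0.\qquad∎$$

Fix $\delta>0$. Over $0\le t\le p/\kappa$, $y$ and $\theta$, maximize

$$\Xi=\varphi_p(t,y,\theta)-\Pi_p(\theta)-t(P_u(q)+\delta)-p\Lambda_q(y)-pS(q).$$

Lemma 3, applied to $q+aI$ for a small fixed $a>0$, shows that $\Xi/p\le K-|y|/K$ for large $p$. So a maximizer exists, and its $y$ stays bounded.

Suppose that $t>0$ at the maximizer along a subsequence. Lemma 2 and Fact 2 provide a path $\pi$. Increasing $y_l$ in a direction $M\succeq0$ cannot increase $\Xi$. By integration by parts, this says

$$\mathbf E\big\langle\mathrm{tr}(MR_{12})\,1\{\alpha^1\wedge\alpha^2\ge l\}\big\rangle\ge\int_{\zeta_l}^1\mathrm{tr}(Mq).$$

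The event has probability $1-\zeta_l$. So the left side is at most the integral over $(\zeta_l,1)$ of the quantile function of $\mathrm{tr}(MR_{12})$, which tends to $\int_{\zeta_l}^1\mathrm{tr}(M\pi)$. Lemma 1 gives $P_u(\pi)\le P_u(q)$.

On the other hand, $t>0$ forces $\partial_t\Xi\ge0$. That is,

$$\mathbf E\log\langle e^{u(w,W'g)}\rangle\ge P_u(q)+\delta .$$

By Eq. 7 the left side tends to $P_u(\pi)$, a contradiction.

Thus $t=0$ at the maximizer for large $p$, and Lemma 3 gives $\max\Xi\le o(p)$. Evaluate $\Xi$ at $t=p/\kappa$ and $y=0$, and let $\delta\to0$. This proves the upper bound.

**Removing One Predictor.** For the lower bound set $y=0$, and drop it from the notation.

**Lemma 4.** *Let $t=p/\kappa$, and let $\langle\cdot\rangle$ refer to the model in dimension $p+1$. For fixed $\eta\in(0,1]$, uniformly in $\theta$,*

$$\varphi_{p+1}(t,\theta)-\varphi_p(t,\theta)\ge-\mathbf E\log\langle\chi_\eta(W'g)\rangle-K\eta(1+\|\nabla u\|^2)-o(1),$$

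*where $K$ depends only on $m$ and $\kappa$.*

*Proof.* The law of $H$ is rotation invariant, so we may take $g$ along the last coordinate axis. Let $\omega'$ be the last row of $W$. The other rows form $V(I-\omega\omega')^{1/2}$. Under $dW$, the matrix $V$ is uniform on $\mathcal V_p$ and independent of $\omega$.

On a slice with $\omega$ fixed, an overlap $R=V'\tilde V$ becomes

$$R_\omega=(I-\omega\omega')^{1/2}R(I-\omega\omega')^{1/2}+\omega\omega'.$$

We have $\|R_\omega-R\|\le3|\omega|^2$, and $R_\omega=I$ when $R=I$. Interpolate between the Gaussian fields with these two overlaps. For each observation the one-replica term vanishes, and the two-replica term is at most $\frac32\|\nabla u\|^2|\omega|^2$ in absolute value. The $h_j$ contribute $O(s_p^2|\omega|^2)+O(s_{p+1}^2-s_p^2)$. So the expected log partition function of the slice is at least

$$\varphi_p(t,\theta)-K(1+\|\nabla u\|^2)\,p|\omega|^2-o(1).$$

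Tilt the law of $\omega$ under $dW$ by $\chi_\eta(|g|\omega)$. Call the result $\varpi_g$, and its normalizing constant $c_g$. Jensen's inequality over $\varpi_g$ gives

$$\varphi_{p+1}+\mathbf E\log\langle\chi_\eta\rangle\ge\mathbf E\log c_g+\varphi_p-K(1+\|\nabla u\|^2)\,\mathbf E\!\int p|\omega|^2d\varpi_g-o(1).$$

Now $|g|^2/p\to1$, and $\sqrt p\,\omega$ tends in law to $\mathcal N(0,I_m)$. Hence $\mathbf E\log c_g\to-\frac m2\log(1+\eta)$ and $\mathbf E\int p|\omega|^2d\varpi_g\to m\eta/(1+\eta)$. The expectations converge because $|\log c_g|\le K_\eta(1+|g|^2/p)$, and because a decreasing tilt keeps the last integral at most $m$. ∎

Let $\theta_p$ maximize $\varphi_p(p/\kappa,\theta)-\Pi_p(\theta)$, and let $f_p$ be the maximum. Then

$$\liminf f_p/p\ge\liminf(f_{p+1}-f_p).$$

Take a subsequence attaining the right side, which is below $+\infty$ because $f_p=O(p)$. With $t=p/\kappa$,

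$$f_{p+1}-f_p=d_p+[\varphi_{p+1}(t+1/\kappa,\theta_p)-\varphi_{p+1}(t,\theta_p)]+[\varphi_{p+1}(t,\theta_p)-\varphi_p(t,\theta_p)]+o(1).$$

Here $d_p\ge0$ is the amount by which $\theta_p$ falls short of the maximum $f_{p+1}$.

The first bracket is bounded, and Lemma 4 bounds the second from below. Thus $d_p$ is bounded along the subsequence, and Lemma 2 applies to the model $(p+1,t,\theta_p)$. Pass to a further subsequence as in Fact 2. The first bracket adds a Poisson number of observations with mean $1/\kappa$, so it tends to $P_u(\pi)/\kappa$ by Eq. 7. Lemma 4 and Eq. 7 now give

$$\liminf\frac{\kappa f_p}p\ge\lim_j\big\{P_u(q^{(j)})+\kappa S_\eta(q^{(j)})\big\}-K\eta(1+\|\nabla u\|^2). \tag{9}$$

By Eq. 6 and Lemma 1, the right side is at least $F(u)-O(\eta)$. Letting $\eta\to0$ proves Proposition 1. ∎

**From Integrals to Minima.** We prove Theorem 1(*i*) for $\ell\in\mathcal U$. The rescaling is the usual one for ground states (22).

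With probability tending to one, the matrix with rows $g_i'$ has norm at most $K\sqrt n$. The map $W\mapsto\int\ell\,d\mu_W$ is then $K$-Lipschitz. A ball of radius $\delta<1$ in $\mathcal V_p$ has measure at least $(\delta/K)^{pm}$. So the minimum differs from $-F(-b\ell)/b$ by at most $K(\log b)/b+o_P(1)$ for large $b$. It remains to show that $-F(-b\ell)/b\to\mathcal L(\ell)$ as $b\to\infty$.

Given a scheme $\sigma$, take $\zeta_l=\gamma_l/b$ and $q_l=(I-C/b)^{1/2}Q_l(I-C/b)^{1/2}$. Then $bD_l\to C_l$. Laplace's method gives $-\Phi_k/b\to\Psi_k$. These functions are uniformly bounded and uniformly Lipschitz in $x$, so the convergence passes through the remaining steps. Therefore

$$-[P_{-b\ell}(q)+\kappa S(q)]/b\to\mathcal L(\ell;\sigma),$$

and $\liminf -F(-b\ell)/b\ge\mathcal L(\ell)$.

Conversely, use Eq. 9 with $u=-b\ell$ and $\eta=b^{-2}$. To a step path $q$ associate the scheme $\sigma$ with $k+1$ levels given by $\gamma_l=b\zeta_l$, $Q_l=q_l$ and $C=I/b$. For $l\le k$ we have $C_l=b(D_l+\eta I)$. The bracket in Eq. 3 is thus $2(S_\eta(q)+m\log b)/b$. The terminal function $\Psi_{k+1}$ is within $\|\nabla\ell\|^2/(2b)$ of $\ell$. Hence, uniformly in $q$,

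$$-[P_{-b\ell}(q)+\kappa S_\eta(q)]/b\le\mathcal L(\ell;\sigma)+K(\log b)/b. \tag{10}$$

Together with Eq. 9, this gives $\limsup-F(-b\ell)/b\le\mathcal L(\ell)$.

**From Minima to Distributions.** Minima of linear criteria describe only the convex hull of $\mathcal A_n$. To recover the set itself we use the differentiability of $F$, by an argument known for the Parisi formula (23).

By Fact 1, the second derivative of $s\mapsto P_{u+sv}(q)$ is an averaged Gibbs variance of $v$. It is at most $\|v\|_\infty^2$. So $F(u+sv)-s^2\|v\|_\infty^2/2$ is an infimum of concave functions, and is concave. But $F(u+sv)$ is also convex, being a limit of log partition functions. It is therefore differentiable.

Fix $u_1,\dots,u_J\in\mathcal U$ and put $f(\tau)=F(\sum\tau_ju_j)$. Let $A_n\subset\mathbb R^J$ be the image of $\mathcal A_n$ under $\mu\mapsto(\int u_j\,d\mu)_j$. Let $A$ be the closure of the domain of the convex conjugate of $f$. By ref. 24 (theorems 13.3, 23.4 and 23.5), $A$ is the closure of the range of $\nabla f$, and its support function is

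$$\lim_{b\to\infty}f(b\tau)/b=-\mathcal L\Big(-\sum\tau_ju_j\Big).$$

The support functions of the uniformly bounded sets $A_n$ converge to this one. Thus $A_n$ lies within $o_P(1)$ of $A$.

In the other direction, fix $\tau$ and consider the Gibbs measure for $\sum\tau_ju_j$. By Proposition 1, for $s>0$ it gives the event $\int u_j\,d\mu_W>\partial_jf(\tau)+\delta$ mass at most

$$\exp n\{f(\tau+se_j)-f(\tau)-s\partial_jf(\tau)-s\delta+o_P(1)\},$$

where $e_j$ is the $j$th coordinate vector. This tends to zero for small $s$, and the lower tail is treated in the same way. So $\operatorname{dist}(\nabla f(\tau),A_n)\to0$. A finite net of $A$ now shows that $A_n\to A$ in Hausdorff distance.

For the moment, define $\mathcal A$ using only $\ell\in\mathcal U$. Let $\mathcal K$ be the compact set of laws with the correct marginal for $w$ and with $\int|x|^2d\mu\le K$. Here $K$ is chosen to bound $\sup_W\int|x|^2d\mu_W$ with probability tending to one. Testing against functions of $w$ and smooth truncations of $-|x|^2$ shows that $\mathcal A\subset\mathcal K$. Hence $\mathcal A$ is compact and convex, and its image lies in $A$.

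That image is all of $A$. Given $a\in A$, choose members of $\mathcal A_n$ whose images tend to $a$. Along an almost surely convergent subsequence they have a limit point in $\mathcal K$. We can require it to satisfy any given finite set of the inequalities defining $\mathcal A$. Compactness of $\mathcal K$ then gives one law with image $a$ that satisfies them all.

Now choose a sequence $u_j$, bounded by 1, such that $\sum2^{-j}|\int u_j\,d(\mu-\nu)|$ metrizes weak convergence. The finite-dimensional convergence gives $\mathcal A_n\to\mathcal A$ in this metric. Since $\mathcal A$ is compact, the choice of metric is immaterial.

Finally, $\mathcal L(\ell)=\min_{\mu\in\mathcal A}\int\ell\,d\mu$ on $\mathcal U$, and hence for bounded Lipschitz $\ell$ by uniform approximation. A bounded continuous $\ell$ is both an increasing and a decreasing limit of bounded Lipschitz functions. Monotonicity of $\mathcal L$ and Dini's theorem on $\mathcal A$ extend the identity to it. This proves both parts of Theorem 1. ∎

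**Back to Regression.** The map $(\mu,r)\mapsto T(\text{law of }\epsilon+\lambda rx)$ is jointly continuous. Theorem 2(*i*) therefore follows from Eq. 2, Theorem 1 and compactness. For part (*ii*), it suffices to show that distant values of $\beta$ lose by a fixed amount.

Fix a small $\delta>0$. There is $a>0$ such that, with probability tending to one, no unit vector $W$ has $|W'g_i|\le a$ for more than $(\kappa+\delta)n$ indices. Otherwise, for some point of an $a$-net, these projections would form a vector of norm at most $Ka\sqrt n$. A union bound gives probability at most $2^n(3/a)^p(Ka)^{(\kappa+\delta)n}$, which tends to zero for small $a$.

Consequently, for each $M$ there is $R$ with the following property. With probability tending to one, every $\beta$ with $\|\beta-\beta_0\|_\Sigma\ge R$ has at most $(\kappa+2\delta)n$ residuals in $[-M,M]$.

For least trimmed squares, the objective at such $\beta$ is at least $(h-\kappa-2\delta)M^2$. This exceeds $L(0)+1$ for large $M$, as required.

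For a redescending loss, the objective at such $\beta$ is at least $1-\kappa-3\delta$ for large $M$. So it is enough to find $r$ with $L(r)<1-\kappa$. Choose $A>0$ with $P(|\epsilon/\lambda|\le A)>\kappa$. For large $r$ put $\kappa'=\kappa-A^2/r^2$. Using only the marks, select a set $\mathcal I$ of $\lfloor\kappa'n\rfloor$ indices with $|\epsilon_i/\lambda_i|\le A$.

The smallest $\|\beta-\beta_0\|_\Sigma^2$ among exact fits to these observations has the law of $\sum_{\mathcal I}(\epsilon_i/\lambda_i)^2$ divided by an independent $\chi^2_{p-|\mathcal I|+1}$ variable. It is therefore at most $\kappa'r^2+o_P(1)$. Add a null vector of the selected rows to make the norm equal to $r$.

The remaining residuals are $\epsilon_i+\lambda_irZ_i$, with independent standard normal $Z_i$. A fixed positive fraction of them have $|\epsilon_i|$, $|\lambda_i|$ and $1/|\lambda_i|$ bounded by a constant independent of $r$. Each of these falls in $\{\rho\le\frac12\}$ with probability at least a constant times $1/r$. For some $c_0>0$ we obtain

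$$L(r)\le1-\kappa+A^2/r^2-c_0/r,$$

which is less than $1-\kappa$ for large $r$. This proves Theorem 2. ∎

**When the Convex Formula Holds.** Let $m=1$. For a scheme, put $\gamma(t)=0$ on $[0,Q_0]$ and $\gamma(t)=\gamma_l$ on $(Q_{l-1},Q_l]$. Let $C(t)=C+\int_t^1\gamma$. The bracket in Eq. 3 equals $\int_0^1dt/C(t)$.

Let $B$ be a Brownian motion independent of $w$. Let $a_t$ be square integrable and adapted to $(w,B)$. For bounded $\Psi$, the variational formula of ref. 25 gives

$$-\gamma^{-1}\log\mathbf Ee^{-\gamma\Psi(B_s)}\le\mathbf E\Big[\Psi\Big(B_s+\gamma\int_0^sa\Big)+\frac\gamma2\int_0^sa^2\Big].$$

Apply it conditionally on each step, and take $v=Ca_1$ in the definition of $\Psi_k$. Then

$$\mathbf E\Psi_0\le\mathbf E\,\ell\Big(w,B_1+\int_0^1\gamma a\,dt+Ca_1\Big)+\frac12\mathbf E\Big[\int_0^1\gamma a^2dt+Ca_1^2\Big]. \tag{11}$$

For square integrable $D(w,z)$, put $M_t=\mathbf E[D(w,B_1)\mid w,B_t]$ and $\Gamma(t)=\mathbf EM_t^2$. The Hermite expansion makes $\Gamma$ a power series with nonnegative coefficients. It satisfies $\Gamma(1)=\mathbf ED^2$ and $\Gamma'(1)=\mathbf E(\partial_zD)^2$. The last quantity is understood to be infinite unless $D$ has a square integrable weak derivative in $z$.

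**Lemma 5.** *If $\mathbf ED^2\le\kappa$ and $\mathbf E(\partial_zD)^2\le\kappa$, the law of $(w,Z+D(w,Z))$ belongs to $\mathcal A$.*

*Proof.* In Eq. 11 take $a_t=M_0/C(0)+\int_0^tdM_s/C(s)$. Integration by parts gives $\int\gamma a\,dt+Ca_1=M_1$, and

$$\mathbf E\Big[\int\gamma a^2dt+Ca_1^2\Big]=\frac{\Gamma(0)}{C(0)}+\int_0^1\frac{\Gamma'(t)}{C(t)}dt\le\kappa\int_0^1\frac{dt}{C(t)} .$$

The inequality uses $\Gamma'\le\kappa$, $\Gamma(0)\le\int(\kappa-\Gamma')$ and $C(t)\le C(0)$. Thus $\mathcal L(\ell;\sigma)\le\mathbf E\ell(w,Z+D)$ for every $\ell$ and $\sigma$. ∎

*Proof of Theorem 3.* Put $C=c/r^2$ and $\Psi(w,z)=\min_v\{\ell_r(w,z+v)+v^2/(2C)\}$. Since $\rho$ is bounded, the minimizers are bounded and $\Psi$ is Lipschitz in $z$. For almost every $z$ the minimizer is unique and equals $D=-C\partial_z\Psi$.

The hypothesis says $\mathbf ED^2=\kappa$. So the scheme with $k=0$ and this $C$ has value

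$$\mathbf E\Psi-\kappa/(2C)=\mathbf E\rho(\mathrm{prox}_{c\lambda^2}(\hat z)).$$

This is a lower bound for $L(r)$. Under (*b*) it is also an upper bound, so (*b*) implies (*a*). Since $\partial_zD=\mathrm{prox}'-1$, Lemma 5 shows that (*c*) implies (*b*).

Assume (*a*). Consider the scheme with $k=1$, $Q_0=s$, the same $C$, and small $\gamma_1$. By the Clark–Ocone formula,

$$\mathbf E\,\mathrm{Var}(\Psi(w,B_1)\mid w,B_s)=C^{-2}\int_s^1\Gamma(t)\,dt .$$

The derivative of Eq. 3 at $\gamma_1=0$ is therefore

$$\frac1{2C^2}\int_s^1(\kappa t-\Gamma(t))\,dt .$$

By (*a*) this cannot be positive. If $\Gamma'(1)>\kappa$, then $\Gamma(t)<\kappa t$ for $t<1$ near 1, because $\Gamma(1)=\kappa$. That is a contradiction, so (*c*) holds. ∎

*Proof of Theorem 4.* Let $A$ be a Lipschitz constant of $\ell_r$ in $x$. Apply Theorem 1 with $m=2$ to

$$\ell^t(w,x)=\tfrac12\ell_r(w,x_1)+\tfrac12\ell_r\big(w,tx_1+\sqrt{1-t^2}\,x_2\big),\qquad -1\le t\le1 .$$

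The smallest mean objective of two unit vectors with inner product $t$ converges, uniformly in $t$, to the continuous function $\mathcal L(\ell^t)\ge L(r)$. If equality holds for some $t<1$, the theorem follows with $a=r\sqrt{2-2t}$.

Suppose it never does, and fix $s\in(0,1)$. For all small $\delta>0$, with probability tending to one, any two unit vectors with objective at most $L(r)+4\delta$ have inner product above $s$. Choose $\ell\in\mathcal U$ within $\delta$ of $\ell_r$ and $A$-Lipschitz in $x$.

For large $b$, the unperturbed Gibbs measure for $u=-b\ell$ gives exponentially small mass to vectors whose $\ell$-objective exceeds the minimum by $\delta$. This follows from the volume bound used above. The perturbation has variance $o(p)$. By Markov's and Jensen's inequalities, it multiplies this mass by at most $e^{o_P(p)}$.

Hence the path $\pi$ behind Eq. 9, and its approximations $q^{(j)}$, can be taken to be at least $s$. By Eqs. 9 and 10, $\mathcal L(\ell)$ is then the supremum over schemes with $Q_0\ge s$.

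For such a scheme, let $v$ minimize $\ell(w,B_{Q_0}+v)+v^2/(2C_0)$. Use Eq. 11 with $a_t=v/C_0$ on $[Q_0,1]$. The Lipschitz bound gives

$$\mathbf E\Psi_0\le\mathbf E\min_v\{\ell(w,Z+v)+v^2/(2C_0)\}+2A\sqrt{1-s}.$$

Also $\int_0^1 dt/C(t)\ge1/C_0$. It follows that $L(r)\le L_0(r)+2\delta+2A\sqrt{1-s}$. Letting $\delta\to0$ and then $s\to1$ contradicts $L(r)>L_0(r)$. ∎
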